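# A SHARP SMOOTHNESS THRESHOLD FOR GENERIC FINITENESS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We consider coercive minimization problems with $n$ criteria of class $C^r$ on a closed semialgebraic subset of $\mathbb R^d$. We prove that if $r\ge3$, then, whatever $n$ and $d$ are, for an open dense set of problems the set of global Pareto minimizers has the homotopy type of a finite polyhedron. In particular, the set of minimal values has finitely many connected components. The number $3$ cannot be lowered: for each $r<3$ and suitable $n$ and $d$, there is a nonempty open set of unconstrained problems in which the set of minimal values generically has infinitely many components. In contrast, no order of smoothness independent of $n$ makes the number of minimal values attained at $n$ points generically finite.

## 1. Introduction

A problem with several criteria has a whole set of minimal values, and one would like to know what this set typically looks like. Zaslavski [21] proved that, on a space without isolated points whose closed balls are compact, it is infinite for a generic continuous coercive problem. In [22] he showed that it fails to be closed for a dense set of problems.

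An infinite set can still be as simple as an arc, and the smooth theory initiated by Smale [16] points in that direction. For generic smooth problems, de Melo [13] stratified the set of Pareto critical points and Wan [19] the set of local Pareto optima. In the exposition [12, Theorem 31 and Proposition 32], Wan's theorem requires more than $\min\{d,n\}+2$ derivatives, where $d$ is the number of variables and $n$ the number of criteria. Strongly convex problems are treated in [6].

We determine how many derivatives separate these two pictures. We deal with global solutions, assume no convexity, and count connected components instead of points. The answer is three.

We denote Euclidean norms by $|\cdot|$ and put $e=(1,\dots,1)$. For $y\in\mathbb R^n$, the largest coordinate of $y$ is denoted by $\max y$. We write $y\le y'$ if $y_i\le y_i'$ for all $i$, and $y\ll y'$ if $y_i<y_i'$ for all $i$.

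Let $X\subset\mathbb R^d$ be a nonempty closed semialgebraic set, possibly singular. Let $\mathcal A_\infty$ be the set of $C^\infty$ maps $F=(f_1,\dots,f_n):\mathbb R^d\to\mathbb R^n$ such that

$$f_i(x)\to\infty\quad\text{as }x\in X,\ |x|\to\infty,\qquad i=1,\dots,n. \tag{1.1}$$

For real $r\ge0$, let $\|\cdot\|_r\in[0,\infty]$ be the usual $C^r$ norm on $\mathbb R^d$, which is a Hölder norm if $r$ is not an integer. Let $\mathcal A_r$ be the completion of $\mathcal A_\infty$ in the metric $\min\{1,\|F-G\|_r\}$. For integer $r$ it consists of all $C^r$ maps satisfying (1.1), and for other $r$ it is a little Hölder class. A property holds for *most* elements of an open set $\mathcal W\subset\mathcal A_r$ if it holds on a countable intersection of open dense subsets of $\mathcal W$.

For $F\in\mathcal A_r$ set

$$\begin{aligned}
M(F)&=\{x\in X:\ x'\in X\text{ and }F(x')\le F(x)\text{ imply }F(x')=F(x)\},\\
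W(F)&=\{x\in X:\ \text{no }x'\in X\text{ satisfies }F(x')\ll F(x)\},\\
v(F)&=F(M(F)).
\end{aligned}$$

These are the sets of points of minimum, points of weak minimum, and minimal values. By [21, Proposition 1.1], for each $x\in X$ there is $x'\in M(F)$ with $F(x')\le F(x)$.

Our first theorem is proved in Section 3.

**THEOREM 1.1.** *Let $r\ge3$, and let $n$, $d$ and the nonempty closed semialgebraic set $X\subset\mathbb R^d$ be arbitrary. There is an open dense set $\mathcal F\subset\mathcal A_r$ such that every $F\in\mathcal F$ has the following properties.*

*(i) $W(F)$ is a compact absolute neighborhood retract.*

*(ii) $M(F)$ is dense in $W(F)$, and its inclusion in $W(F)$ is a homotopy equivalence.*

*(iii) $M(G)$ is homotopy equivalent to $M(F)$ for all $G$ near $F$.*

*In particular, $M(F)$ has the homotopy type of a finite polyhedron, and $M(F)$ and $v(F)$ have finitely many path components.*

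The next theorem, proved in Section 5, shows that the assumption $r\ge3$ is sharp.

**THEOREM 1.2.** *Let $X=\mathbb R^d$.*

*(a) If $0\le r<2$ and $d\ge n\ge2$, then for most $F\in\mathcal A_r$ the set $M(F)$ is totally disconnected and $v(F)$ has infinitely many connected components.*

*(b) If $2\le r<3$ and $d\ge n\ge3$, then there is a nonempty open set $\mathcal W\subset\mathcal A_r$ such that $M(F)$ has infinitely many connected components for most $F\in\mathcal W$.*

*(c) If $2\le r<3$, $n\ge7$ and $d=n-1$, then there is a nonempty open set $\mathcal W\subset\mathcal A_r$ such that $v(F)$ has infinitely many connected components for most $F\in\mathcal W$.*

Thus the assertion "for all $n$, $d$ and $X$, the set $v(F)$ has finitely many components for most $F\in\mathcal A_r$" is true if and only if $r\ge3$. For $M(F)$ and $X=\mathbb R^d$, the threshold is $3$ for each pair $d\ge n\ge3$ separately.

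Theorem 1.1 holds even though the finer structure of $v(F)$ may remain infinite. Let $v_n(F)$ be the set of minimal values attained at $n$ or more points. The following theorem is proved in Section 6.

**THEOREM 1.3.** *Let $X=\mathbb R^d$.*

*(a) If $d\ge n\ge3$ and $2\le r<2\lceil n/2\rceil$, then there is a nonempty open set $\mathcal W\subset\mathcal A_r$ such that $v_n(F)$ is infinite for most $F\in\mathcal W$.*

*(b) If $n\ge2$ and $r\ge2n-1$, then $v_n(F)$ is finite for all $F$ in an open dense subset of $\mathcal A_r$.*

The values constructed in part (a) are corners where $n$ sheets of $v(F)$ meet. So the smoothness needed to make the number of corners finite grows linearly with $n$, while three derivatives always control the number of components. We do not close the gap between the two bounds of Theorem 1.3. For $2\le r<3$ we make no claim about components in dimensions other than those in Theorem 1.2.

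The proof of Theorem 1.1 rests on a Łojasiewicz inequality which holds uniformly on a $C^3$ neighborhood of a generic polynomial map (Proposition 2.4). It concerns the merit function of Tanabe, Fukuda and Yamashita [17], taken with the opposite sign of the quadratic term. Inequalities of this kind for a single tame function, and their use for constructing retractions, go back to Łojasiewicz; see [2, 9]. Step 3 of our proof was suggested by the stability of isotropic sets under limiting sums [7, Chapter VIII]. A related threshold occurs in the work of Li and Nirenberg [10], where $C^{2,1}$ is the sharp boundary regularity for Lipschitz continuity of the distance to the cut locus.

The negative results follow the plan of [21], in which small perturbations create new solutions that survive further perturbation. For $r\ge2$ we combine this plan with Newhouse's idea of a persistent degeneracy [15].

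## 2. Auxiliary results

We use the following standard facts [1, 3].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map is $C^1$ on the cells of a suitable cell decomposition.
- A semialgebraic set with empty interior is nowhere dense.
- A bounded semialgebraic curve $\omega(\delta)$ has a Puiseux expansion at $0^+$. Hence $|\omega'(\delta)|=O(\delta^{\alpha-1})$ for some $\alpha\in(0,1]$.

In this section $K$ is a nonempty compact semialgebraic subset of a closed ball $B\subset\mathbb R^d$.

A vector field $\xi$ on a stratified set is *rugose* if it is tangent to the strata, is smooth on each of them, and has the following property: near each point of a stratum $S$ there is $C$ such that $|\xi(x)-\xi(y)|\le C|x-y|$ for $x\in S$ and $y$ in any stratum. Rugose fields are continuous and can be glued by smooth partitions of unity. We need the following results of Verdier [18, Section 4]; for the existence of the stratification see also [11].

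**PROPOSITION 2.1.** *The set $K$ has a finite stratification by smooth semialgebraic manifolds with the following properties, where $T_x$ is the tangent space of the stratum through $x$.*

*(V1) If $x_j\to x$, $\nu_j\to\nu$ and $\nu_j\perp T_{x_j}$, then $\nu\perp T_x$.*

*(V2) Each vector of $T_x$ is the value at $x$ of a rugose field on $K$.*

*(V3) A rugose field on an open subset of $\mathbb R\times K$, with the product stratification, has a continuous local flow preserving the strata.*

Fix such a stratification, and let $\Pi_x$ be the orthogonal projection onto $T_x$.

**LEMMA 2.2.** *Let $\Omega$ be an open ball in a Euclidean space. Let $\omega(P,\delta)$ be a bounded semialgebraic map which, for each $P\in\Omega$, is defined for all sufficiently small $\delta>0$. Put $\omega_0(P)=\lim_{\delta\to0}\omega(P,\delta)$. Then there are an open ball $\Omega'\subset\Omega$ and $\delta'>0$ such that $\omega$ is $C^1$ on $\Omega'\times(0,\delta')$, $\omega_0$ is $C^1$ on $\Omega'$, and*

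$$\lim_{\delta\to0}D_P\omega(P,\delta)=D\omega_0(P),\qquad P\in\Omega'.$$

*Proof.* The first two assertions follow from cell decomposition. Subtracting $\omega_0$ and taking one coordinate, we may assume that $\omega$ is scalar and $\omega_0=0$.

Let $\partial$ be a partial derivative with respect to $P$. The limit $l(P)=\lim_{\delta\to0}\partial\omega(P,\delta)$ exists in $[-\infty,\infty]$. If $l>0$ on a ball, then by Baire's theorem there are a smaller ball and an integer $j$ such that $\partial\omega\ge1/j$ on that ball for all $\delta<1/j$. By the mean value theorem this contradicts $\omega\to0$. The case $l<0$ is the same. Hence the semialgebraic set $\{l\ne0\}$ is nowhere dense, and it remains to shrink $\Omega'$. $\square$

For $G\in C^3(B,\mathbb R^n)$ and $\gamma\in\mathbb R$ define

$$\phi(x)=\phi_{G,\gamma}(x)=\max_{x'\in K}\big\{\gamma|x'-x|^2-\max\big(G(x')-G(x)\big)\big\},\qquad x\in K. \tag{2.1}$$

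This function is nonnegative and Lipschitz.

Let $\Delta$ be the set of probability vectors in $\mathbb R^n$, written as rows. We call $(x',\mu)\in K\times\Delta$ a *critical pair of level $\delta$* for $(G,\gamma,x)$ if, with $u=x'-x$,

$$\begin{gathered}
\max\big(G(x')-G(x)\big)=\mu\cdot\big(G(x')-G(x)\big)=\gamma|u|^2-\delta,\\
\mu DG(x')-2\gamma u\perp T_{x'}.
\end{gathered}\tag{2.2}$$

Its *slope* is the vector $\mu DG(x)-2\gamma u$. Let $\partial\phi(x)$ be the convex hull of the slopes of all critical pairs of level $\phi(x)$. By (V1), this set is compact and depends upper semicontinuously on $(G,\gamma,x)$.

**LEMMA 2.3.** *Let $x(s)$ be a $C^1$ curve in $K$. At each point where $\phi(x(s))$ is differentiable, its derivative equals $p\cdot\dot x(s)$ for some $p\in\partial\phi(x(s))$. In particular, $\partial\phi(x)$ is never empty.*

*Proof.* Let $s_0$ be such a point, and let $x'$ attain the maximum in (2.1) for $x(s_0)$. For $y$ in the stratum of $x'$ put

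$$\theta_i(s,y)=g_i(y)-g_i(x(s))-\gamma|y-x(s)|^2+\phi(x(s)),$$

where $G=(g_1,\dots,g_n)$. The function $\max_i\theta_i$ is nonnegative and vanishes at $(s_0,x')$, where all $\theta_i$ are differentiable. By the separation theorem, some convex combination of the differentials of those $\theta_i$ which vanish at this point is zero. Its $y$ component gives (2.2), and its $s$ component gives the derivative. For the last assertion take a constant curve. $\square$

Let $\mathcal P$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^n$ of degree at most $N$, where $N\ge3$ is fixed, with the Euclidean norm of the coefficients.

**PROPOSITION 2.4.** *For every $P$ outside a nowhere dense subset of $\mathcal P$ there are $\epsilon_0,c>0$ and $\alpha\in(0,1]$ with the following property. If*

$$\|G-P\|_{C^3(B)}\le\epsilon_0,\qquad|\gamma|\le\epsilon_0, \tag{2.3}$$

*and $\phi=\phi_{G,\gamma}$, then for every $x\in K$ with $0<\phi(x)<\epsilon_0$,*

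$$|\Pi_xp|\ge c\,\phi(x)^{1-\alpha}\qquad\text{for all }p\in\partial\phi(x). \tag{2.4}$$

*Proof.* The maps $G$ need not be semialgebraic, so we replace them by finite-dimensional data. An *$\epsilon$-configuration of level $\delta>0$ for $P$* is a tuple

$$\omega=\big(P',\gamma,x,(x_a,\mu_a,q_a,J_a)_{a=0}^d\big)$$

with the following properties:

- $P',J_a\in\mathcal P$, $x\in K$, and $(q_0,\dots,q_d)$ is a probability vector;
- $(x_a,\mu_a)$ is a critical pair of level $\delta$ for $(P'+J_a,\gamma,x)$;
- with $u_a=x_a-x$,

$$|P'-P|,\ |\gamma|,\ |J_a|\le\epsilon,\qquad DJ_a(x)=0,\qquad|D^2J_a(x)|\le\epsilon|u_a|. \tag{2.5}$$

All these conditions are semialgebraic. With $\omega$ we associate a vector and a linear functional on $\mathcal P$:

$$p=\sum_aq_a\big(\mu_aDP'(x)-2\gamma u_a\big),\qquad L(Q)=\sum_aq_a\,\mu_a\cdot\big(Q(x_a)-Q(x)\big).$$

Since $\delta>0$, no $u_a$ is zero. Taking $Q(y)=|y-x|^2e$ gives

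$$0<\sum_aq_a|u_a|^2\le C\|L\|. \tag{2.6}$$

Here and in Steps 1–3, the constants $C$ depend only on $B$, $N$ and $n$.

*Step 1. Reduction to configurations.* Suppose that $\|G-P\|_{C^3(B)}\le\eta$, $|\gamma|\le\eta$ and $\phi(x)>0$. We claim that each element of $\partial\phi(x)$ is the vector $p$ of a $C\eta$-configuration of level $\phi(x)$.

By Carathéodory's theorem, this element is a convex combination of the slopes of $d+1$ critical pairs $(x_a,\mu_a)$. Let $P'$ be the sum of $P$ and the quadratic Taylor polynomial of $G-P$ at $x$, and put $E=G-P'$. Then

$$|E(x_a)|\le C\eta|u_a|^3,\qquad|DE(x_a)|\le C\eta|u_a|^2.$$

With $\sigma(y)=u_a\cdot(y-x)/|u_a|^2$, set

$$J_a(y)=\sigma(y)^2\big[(3-2\sigma(y))E(x_a)+DE(x_a)(y-x_a)\big].$$

The maps $J_a$ and $E$ have the same values and first derivatives at $x$ and at $x_a$. So $(x_a,\mu_a)$ is a critical pair for $(P'+J_a,\gamma,x)$, with the same level and slope. In powers of $y-x$, the polynomial $J_a$ has only quadratic terms, with coefficients at most $C\eta|u_a|$, and cubic terms, with coefficients at most $C\eta$. This gives (2.5) and proves the claim.

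*Step 2. Variation of a configuration.* Let a configuration and its level depend in a $C^1$ way on a parameter in an open interval, each of the points $x,x_a$ remaining in one stratum. We claim that wherever (2.5) holds,

$$|\dot\delta+L(\dot P')|\le|\Pi_xp|\,|\dot x|+C\|L\|\Big(|\dot\gamma|+\max_a|\dot J_a|+\epsilon|\dot x|\Big). \tag{2.7}$$

Put $G_a=P'+J_a$ and differentiate the identity

$$\delta=\gamma|u_a|^2-\mu_a\cdot\big(G_a(x_a)-G_a(x)\big).$$

The term with $\dot\mu_a$ vanishes, because $\mu_a$ maximizes $\mu\cdot(G_a(x_a)-G_a(x))$ over $\Delta$ and stays in $\Delta$ on both sides of the given parameter value. The terms with $\dot x_a$ cancel by (2.2). Hence

$$\dot\delta=\dot\gamma|u_a|^2+\big(\mu_aDP'(x)-2\gamma u_a\big)\cdot\dot x-\mu_a\cdot\big(\dot G_a(x_a)-\dot G_a(x)\big). \tag{2.8}$$

Differentiating $DJ_a(x)=0$ gives $D\dot J_a(x)=-D^2J_a(x)\dot x$. By (2.5) and Taylor's formula,

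$$|\dot J_a(x_a)-\dot J_a(x)|\le\big(\epsilon|\dot x|+C|\dot J_a|\big)|u_a|^2.$$

Multiply (2.8) by $q_a$, sum over $a$, and use (2.6) and $\dot x\in T_x$. This proves (2.7).

*Step 3. The exceptional polynomials.* Call an $\epsilon$-configuration *$\epsilon$-bad* if $|\Pi_xp|\le\epsilon\|L\|$. It is then $\epsilon'$-bad for all $\epsilon'>\epsilon$. Let $\mathcal E$ be the set of those $P$ which, for every $\epsilon>0$, have an $\epsilon$-bad configuration of level less than $\epsilon$. This set is semialgebraic. We show that it has empty interior.

Suppose that it contains a ball $\Omega$. For $P\in\Omega$ and $\epsilon>0$, the levels of the $\epsilon$-bad configurations form a semialgebraic set accumulating at $0$. They therefore include all small $\delta>0$. Thus

$$\epsilon(P,\delta)=\delta+\inf\{\epsilon\in(0,1]:\ P\text{ has an }\epsilon\text{-bad configuration of level }\delta\}$$

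is defined for small $\delta$ and tends to $0$ with $\delta$.

Select semialgebraically an $\epsilon(P,\delta)$-bad configuration $\omega(P,\delta)$ of level $\delta$. Number the strata, and append to $\omega$ the numbers of the strata containing $x,x_0,\dots,x_d$. Apply Lemma 2.2. The appended numbers are constant on $\Omega'\times(0,\delta')$, so Step 2 applies there.

Fix $P\in\Omega'$ and differentiate with respect to $P$ in a unit direction $Q\in\mathcal P$, keeping $\delta$ fixed. The limits of $P'$, $\gamma$ and $J_a$ as $\delta\to0$ are $P$, $0$ and $0$. Hence Lemma 2.2 gives

$$\dot P'=Q+o(1),\qquad\dot\gamma=o(1),\qquad\dot J_a=o(1),\qquad\dot x=O(1),$$

uniformly in $Q$. Also $\dot\delta=0$ and $|\Pi_xp|=o(1)\|L\|$. Now (2.7) yields $|L(Q)|\le o(1)\|L\|$ for all unit $Q$. This is impossible, since $L\ne0$. So $\mathcal E$ is nowhere dense.

*Step 4. The inequality.* Fix $P\notin\mathcal E$. There is $\epsilon>0$ such that

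$$\|L\|<|\Pi_xp|/\epsilon \tag{2.9}$$

for all $\epsilon$-configurations of level less than $\epsilon$. The set of their levels either misses or contains an interval $(0,\delta_1)$. In the first case, by Step 1, the proposition holds vacuously for small $\epsilon_0$.

In the second case let $m(\delta)$ be the infimum of $|\Pi_xp|$ over the $\epsilon$-configurations of level $\delta$. Select semialgebraically such a configuration $\omega(\delta)$ with $|\Pi_xp|\le m(\delta)+\delta$. For small $\delta$ this bounded curve is $C^1$, its points stay in fixed strata, and $|\omega'(\delta)|=O(\delta^{\alpha-1})$ for some $\alpha\in(0,1]$. By (2.7) with $\dot\delta=1$, and by (2.9),

$$1\le C_1\big(m(\delta)+\delta\big)\delta^{\alpha-1},$$

with $C_1$ independent of $\delta$. Hence $m(\delta)\ge\delta^{1-\alpha}/(2C_1)$ for small $\delta$. Together with Step 1 this proves (2.4). $\square$

## 3. Proof of Theorem 1.1

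**LEMMA 3.1.** *Let $P$ and $\epsilon_0$ be as in Proposition 2.4. Let $(G_t,\gamma_t)$, $0\le t\le1$, be a continuous path of pairs satisfying (2.3). Put $\phi_t=\phi_{G_t,\gamma_t}$ and $Z_t=\phi_t^{-1}(0)$. Then there is a continuous map $(t,x)\mapsto R_t(x)$, defined where $\phi_t(x)<\epsilon_0$, such that $R_t(x)\in Z_t$ and $R_t$ is the identity on $Z_t$.*

*Proof.* Extend the path to $\mathbb R$ by constants, and let

$$O=\{(t,x)\in\mathbb R\times K:\ 0<\phi_t(x)<\epsilon_0\}.$$

Let $(t,x)\in O$. By (2.4) and the separation theorem, there is a unit vector of $T_x$ whose product with each $p\in\partial\phi_t(x)$ is at most $-c\,\phi_t(x)^{1-\alpha}$. Extend it by (V2) to a rugose field $\xi$. By upper semicontinuity, the inequalities

$$|\xi|\le2,\qquad p\cdot\xi\le-\tfrac c2\,\phi_t^{1-\alpha}\quad\text{for all }p\in\partial\phi_t \tag{3.1}$$

hold near $(t,x)$. A partition of unity gives a rugose field $(0,\xi(t,x))$ satisfying (3.1) throughout $O$.

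By Lemma 2.3, the function $\phi_t^\alpha$ decreases along its trajectories at a rate of at least $c\alpha/2$. So the maximal forward trajectory from $(t,x)$ has finite duration and length, and converges to a point $(t,R_t(x))$ with

$$|R_t(x)-x|\le\frac4{c\alpha}\,\phi_t(x)^\alpha. \tag{3.2}$$

We have $R_t(x)\in Z_t$, since otherwise (V3) would allow the trajectory to be continued. Put $R_t(x)=x$ for $x\in Z_t$.

Continuity at points where $\phi_t(x)=0$ follows from (3.2). At any other point, follow the trajectory for a fixed time after which $\phi_t$ is as small as desired, and use the continuity of the flow together with (3.2). $\square$

*Proof of Theorem 1.1.* Let $F_*\in\mathcal A_\infty$. It suffices to find, arbitrarily near $F_*$, an open ball on which (i)–(iii) hold.

Fix $x_*\in X$. By (1.1) there is a closed ball $B\ni x_*$ such that

$$G(x_*)\ll G(x)\quad\text{whenever }x\in X\setminus B,\ \|G-F_*\|_0\le1. \tag{3.3}$$

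Put $K=X\cap B$. For these $G$, replacing $X$ by $K$ changes neither $M(G)$ nor $W(G)$. It follows from (2.1) that

$$\phi_{G,0}^{-1}(0)=W(G),\qquad\phi_{G,\gamma}^{-1}(0)\subset M(G)\quad\text{for }\gamma>0. \tag{3.4}$$

Let $\chi$ be a smooth compactly supported function equal to $1$ near $B$. Approximate $F_*$ in the $C^{\lceil r\rceil}$ norm, on a ball containing the support of $\chi$, by a polynomial map $P$ to which Proposition 2.4 applies. Then

$$F_1=F_*+\chi\,(P-F_*) \tag{3.5}$$

is as close to $F_*$ in $\mathcal A_r$ as we wish, and equals $P$ near $B$.

Since $r\ge3$, we can choose an open ball $\mathcal U\subset\mathcal A_r$ about $F_1$ and $\gamma_1>0$ so that all pairs in $\mathcal U\times[0,\gamma_1]$ satisfy (2.3) and (3.4), and any two of the corresponding functions $\phi$ differ by less than $\epsilon_0$. For a path of such pairs, each map $R_t$ of Lemma 3.1 is defined on every set $Z_{t'}$. Let $F\in\mathcal U$.

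Take the path $(F,t\gamma_1)$. The map $R_0$ retracts an open subset of $K$ onto the compact set $W(F)$. Since $K$ is triangulable, (i) follows. Moreover, $R_0$ is the identity on $W(F)$, and $R_t(W(F))\subset M(F)$ for $t>0$. Hence $M(F)$ is dense in $W(F)$, and $R_1$ is a homotopy inverse of the inclusion. This proves (ii).

For $G\in\mathcal U$ take the path $((1-t)F+tG,0)$. The homotopies $R_0R_t$ on $W(F)$ and $R_1R_t$ on $W(G)$ show that $R_1:W(F)\to W(G)$ is a homotopy equivalence. Together with (ii) this proves (iii).

Finally, a compact absolute neighborhood retract has the homotopy type of a finite polyhedron [20], and $v(F)$ is a continuous image of $M(F)$. $\square$

## 4. Auxiliary results for Theorems 1.2 and 1.3

From now on $X=\mathbb R^d$. A *cut-off function* is a smooth compactly supported function with values in $[0,1]$. Variables used as subscripts of $g$ denote partial derivatives.

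Fix a linear isomorphism $\iota$ of $\mathbb R^{n-1}$ onto $\{y\in\mathbb R^n:y\cdot e=0\}$, scaled so that $\max\iota(t)\ge3|t|$. Each map $G:\mathbb R^d\to\mathbb R^n$ has a unique representation $G=ge+\iota(\tau)$ with scalar $g$, and

$$\max\big(G(x')-G(x)\big)\ge g(x')-g(x)+3|\tau(x')-\tau(x)|. \tag{4.1}$$

**LEMMA 4.1.** *Let $(t,\zeta)$, with $t=\tau$, be $C^1$ coordinates near a set $T\times I$, where $T$ is a closed ball and $I$ is compact. Assume that $|g_t|<3$ on $T\times I$, that $t\in T$, and that $\zeta$ minimizes $g(t,\cdot)$ on $I$. If $(t',\zeta')\in T\times I$ and $G(t',\zeta')\le G(t,\zeta)$, then $t'=t$ and $\zeta'$ also minimizes $g(t,\cdot)$ on $I$.*

*Proof.* If $t'\ne t$, then $g(t',\zeta')+3|t'-t|>g(t,\zeta')\ge g(t,\zeta)$, which contradicts (4.1). So $t'=t$, and then $g(t,\zeta')\le g(t,\zeta)$. $\square$

Let $d\ge n$, and let $m$ be an even integer with $2\le m\le\min\{n-1,r\}$. Write $x=(t,z,w)\in\mathbb R^{n-1}\times\mathbb R\times\mathbb R^{d-n}$ and put

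$$g_0=|t|^2+|w|^2+z^{m+2}+\chi(z)\sum_{j=1}^mt_jz^j,\qquad F_0=g_0e+\iota(t).$$

Here $\chi$ is a cut-off function supported in $[-1/2,1/2]$ and equal to $1$ on $[-1/4,1/4]$. Then $F_0\in\mathcal A_\infty$ and

$$\max F_0\ge2|t|+|w|^2+z^{m+2}. \tag{4.2}$$

For $0<\rho<1/4$ let $Q=\{|t|\le1/4,\ |z|\le\rho,\ |w|\le1/4\}$. On $Q$ we have $|\partial_tg_0|<1$.

If $\|G-F_0\|_m$ is small, then $(\tau,z,w)$ is a global $C^m$ coordinate system. We always use these coordinates for $G$, and write $t$ for $\tau$. In them $g$ is $C^m$ close to $g_0$ on $Q$. By strong convexity and the implicit function theorem, the minimum

$$\bar g(t,z)=\min_{|w|\le1/4}g(t,z,w)$$

is attained at a unique interior point $w(t,z)$. The function $\bar g$ is of class $C^m$, depends continuously on $G$ in the $C^m$ norms, and is smooth if $G$ is smooth.

For smooth $G$ we can add to $\bar g$ any smooth function $h(t,z)$ with $\|h\|_r$ small, by a perturbation which is small in $\mathcal A_r$. It suffices to add $he$, multiplied by a fixed cut-off function equal to $1$ on $Q$.

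**PROPOSITION 4.2.** *There are $\rho,\sigma>0$ and an open neighborhood $\mathcal W_m$ of $F_0$ in $\mathcal A_r$ such that the following statements hold for $G\in\mathcal W_m$.*

*(i) The points of $M(G)$ with $|t|\le\sigma$ are exactly the points $(t,z,w(t,z))$ such that $z$ minimizes $\bar g(t,\cdot)$ on $[-\rho,\rho]$.*

*(ii) If $G$ is smooth, then there are $t^*$ and $z^*$ with $|t^*|<\sigma$ and $|z^*|<\rho$ such that $z^*$ minimizes $\bar g(t^*,\cdot)$ on $[-\rho,\rho]$ and*

$$\partial_z^j\bar g(t^*,z^*)=0,\qquad1\le j\le m+1.$$

*Proof.* Consider the vectors $t=(b,a,0,\dots,0)$ with $b\in\mathbb R^{m-1}$ and $a\in\mathbb R$. For $G=F_0$, the equations

$$\partial_z^j\bar g(t,z)=0,\qquad1\le j\le m-1, \tag{4.3}$$

form an invertible triangular linear system for $b$. Its solution is a polynomial in $(z,a)$ vanishing at the origin. Fix $\rho$ so small that the resulting vector $t$ satisfies $|t|<1/8$ for $|z|,|a|\le\rho$.

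By (4.2), $\max G$ has a positive lower bound outside $Q$, uniformly for $G$ near $F_0$. Take $\sigma$ and $\mathcal W_m$ so small that $\max G(t,0,0)$ is less than this bound for $|t|\le\sigma$. If $(z,w)$ minimizes $g(t,\cdot,\cdot)$ in $Q$, then $G(t,z,w)\le G(t,0,0)$. So every $x'$ with $G(x')\le G(t,z,w)$ lies in $Q$, and $(t,z,w)\in M(G)$ by Lemma 4.1. Any two values of $G$ with the same $t$ are comparable, so there are no other points of minimum with this $t$. This proves (i).

Let $G$ be smooth. Below, $o(1)$ denotes quantities which tend to zero uniformly as $\|G-F_0\|_m\to0$. The system (4.3) is $C^1$ close to the system for $F_0$. So it has a smooth solution $t(z,a)$ for $|z|,|a|\le\rho$, close to the solution for $F_0$. We have

$$\Lambda(z,a):=(\partial_z^m\bar g)(t(z,a),z)=\tfrac12(m+2)!\,z^2+m!\,a+o(1).$$

By the intermediate value theorem, there is $a=o(1)$ with $\min_z\Lambda(z,a)=0$. The minimum is attained at some $z^*=o(1)$. Fix this $a$, drop it from the notation, and put $t^*=t(z^*)=o(1)$. Thus $\Lambda\ge0$ and $\Lambda(z^*)=0$.

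We show that every $\zeta\in[-\rho,\rho]$ minimizes $\bar g(t(\zeta),\cdot)$. The argument follows that of the Tait–Kneser theorem on osculating curves; see [5]. Put

$$\psi_\zeta(z)=\bar g_t(t(\zeta),z)\cdot t'(\zeta).$$

Differentiation of (4.3) along the curve gives

$$\psi_\zeta^{(j)}(\zeta)=0\quad(1\le j\le m-2),\qquad\psi_\zeta^{(m-1)}(\zeta)=-\Lambda(\zeta). \tag{4.4}$$

This is a uniformly invertible linear system for the first $m-1$ coordinates of $t'(\zeta)$, and the other coordinates are zero. Hence $|t'(\zeta)|\le C\Lambda(\zeta)$. For $F_0$ the derivative $\partial_z^{m-1}\partial_b\bar g$ is constant. Consequently, for all $z\in[-\rho,\rho]$,

$$\psi_\zeta^{(m-1)}(z)=-\Lambda(\zeta)+o(1)|t'(\zeta)|\le0,$$

provided that $\mathcal W_m$ is small enough.

Since $m-1$ is odd, (4.4) and Taylor's formula show that $\psi_\zeta(z)-\psi_\zeta(\zeta)$ is nonpositive for $\zeta<z$ and nonnegative for $\zeta>z$. Also, by (4.3),

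$$\frac d{d\zeta}\big[\bar g(t(\zeta),z)-\bar g(t(\zeta),\zeta)\big]=\psi_\zeta(z)-\psi_\zeta(\zeta).$$

The bracket vanishes at $\zeta=z$, so it is nonnegative everywhere, as claimed.

In particular, $z^*$ is an interior minimizer of $\bar g(t^*,\cdot)$ at which the derivatives of orders $1,\dots,m$ vanish. The derivative of odd order $m+1$ must then vanish as well. $\square$

The next proposition turns one degenerate minimizer into many isolated groups of minimizers. This is where $r<3$ is needed.

**PROPOSITION 4.3.** *Let $r<3$ and $l\ge2$. Let $T\subset\mathbb R^l$ be a closed ball about $0$, and let $I$ be a compact interval with $0$ in its interior. Let $g$ be smooth near $T\times I$, and assume that*

$$g(0,z)\ge g(0,0)\quad(z\in I),\qquad g_{zz}(0,0)=0,\qquad g_{zt}(0,0)\ne0.$$

*For each integer $k\ge1$ and each $\eta>0$ there are a smooth function $h$ with $\|h\|_r<\eta$, a number $\epsilon\in(0,\eta)$ with $\pm\epsilon\in I$, and disjoint compact sets $\Omega_1,\dots,\Omega_k\subset T\cap\{|t|<\eta\}$ with the following properties. Put $\tilde g=g+h$ and $U_j=\Omega_j\times[-\epsilon/2,\epsilon/2]$. Then*

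$$\tilde g(t,z)>\min\{\tilde g(t,\epsilon),\tilde g(t,-\epsilon)\}\qquad\text{for }(t,z)\in\partial U_j, \tag{4.5}$$

*and there is $t^j\in\Omega_j$ such that*

$$\tilde g(t^j,0)<\tilde g(t^j,z)\qquad\text{for }z\in I,\ |z|\ge\epsilon/2. \tag{4.6}$$

*Proof.* Near $t=0$ use coordinates $(b,a)$, where $b=g_z(t,0)$ and $a\in\mathbb R^{l-1}$ consists of suitable coordinates of $t$. Write

$$g(t,z)=g(t,0)+bz+z^2E(t,z).$$

Then $E$ is smooth, $E(0,z)\ge0$ and $E(0,0)=0$. Hence

$$-C|t|\le E(t,z)\le C(|t|+|z|). \tag{4.7}$$

Fix $s$ with $\max\{r,2\}<s<3$. Choose a smooth function $\psi\ge0$ which equals $1$ on $[-1/2,1/2]$, vanishes at $\pm1$, and equals $|Z|^s$ for $|Z|\ge2$. Let $\chi$ be a cut-off function supported in $(-1/2,1/2)$ with $\chi(0)=1$. Put

$$\Psi(A,Z)=\psi(Z)-2\chi(Z)\prod_{i=1}^{l-1}\sin^2\pi A_i.$$

Let $h$ be the product of $\kappa\epsilon^s\Psi(a/\epsilon,z/\epsilon)$ and a fixed cut-off function equal to $1$ on $T\times I$.

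We have $|D^j\Psi|\le C(1+|Z|)^{s-j}$ for $j\le2$, and $D^2\Psi$ has a finite Hölder seminorm of exponent $s-2$. Therefore $\|h\|_s\le C\kappa$, uniformly for $\epsilon\le1$. Fix $\kappa>0$ so that $\|h\|_r<\eta$, and define

$$\Omega_j=\big\{|b|\le4\kappa\epsilon^{s-1},\ \ a/\epsilon\in[2j,2j+1]\times[0,1]^{l-2}\big\}.$$

On these sets $|t|=O(\epsilon)$ as $\epsilon\to0$. With $b=\kappa\epsilon^{s-1}\beta$, $a=\epsilon A$ and $z=\epsilon Z$,

$$\frac{\tilde g(t,z)-g(t,0)}{\kappa\epsilon^s}=\beta Z+\Psi(A,Z)+\kappa^{-1}\epsilon^{2-s}Z^2E(t,z). \tag{4.8}$$

By (4.7), the last term is $O(\epsilon^{3-s})$ for $|Z|\le1$.

The smaller of the values of $\beta Z+\Psi$ at $Z=\pm1$ is $-|\beta|$. On $\partial U_j$ we have $|Z|\le1/2$ and $\Psi\ge-1$, and either $|\beta|=4$ or $\Psi=1$. In both cases $\beta Z+\Psi\ge1-|\beta|$. This gives (4.5) for small $\epsilon$.

Let $t^j$ be the center of $\Omega_j$ in the coordinates $(b,a)$. At $t^j$, the right side of (4.8) equals $-1$ for $Z=0$. For $|Z|\ge1/2$ it is at least $\psi(Z)-O(\epsilon^{3-s})Z^2$ by (4.7). Since $s>2$, this exceeds $-1/2$ for all such $Z$ when $\epsilon$ is small. This gives (4.6). $\square$

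## 5. Proof of Theorem 1.2

To obtain infinitely many components for most maps in an open set, it suffices to prove the following for each $k$: every smooth map in that open set can be approximated by maps near which the set in question always has at least $k$ components. We obtain these components from $k$ disjoint nonempty subsets that are relatively open and closed.

*Proof of (a).* Let $F\in\mathcal A_\infty$ and fix $s\in(r,2)$. After translations, $f_1$ attains its global minimum at $0$ and $F(0)=0$. After a small perturbation of $f_2,\dots,f_n$, their gradients at $0$ are linearly independent. Choose $u$ with $Df_i(0)u=1$ for $i\ge2$, and $\eta>0$ with $\eta|Df_i(0)|<1/8$ for $i\ge2$.

For $j=0,\dots,k$ let $B_j$ be the closed ball with center $p_j=\rho ju$ and radius $\rho\eta$. For small $\rho$ we have $|f_i-\rho j|<\rho/4$ on $B_j$ for $i\ge2$. In particular, these balls are disjoint. Let $\chi$ be a cut-off function supported in the unit ball with $\chi(0)=1$, and replace $f_1$ by

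$$f_1(x)-\rho^s\sum_{j=0}^k(j+1)\,\chi\Big(\frac{x-p_j}{\rho\eta}\Big).$$

This perturbation has $C^r$ norm $O(\rho^{s-r})$. The original $f_1$ is nonnegative and $f_1(p_j)=O(\rho^2)$. So, for small $\rho$, every $H=(h_1,\dots,h_n)$ sufficiently close to the perturbed map satisfies

$$h_1(p_j)<h_1(x)\qquad\text{for }x\notin B_j\cup\dots\cup B_k, \tag{5.1}$$

$$|h_i(x)-\rho j|<\rho/3\qquad\text{for }x\in B_j,\ i\ge2. \tag{5.2}$$

For $1\le j\le k$ consider the relatively closed set

$$Y_j=\{y\in v(H):\ |y_i-\rho j|\le\rho/2\text{ for all }i\ge2\}.$$

If $H(x)\in Y_j$, then $h_i(p_0)<h_i(x)$ for $i\ge2$, so minimality forces $h_1(x)<h_1(p_0)$. By (5.1) the point $x$ lies in one of the balls, and by (5.2) this ball is $B_j$. Thus $|y_i-\rho j|<\rho/3$ on $Y_j$ for $i\ge2$. So the sets $Y_j$ are relatively open and disjoint.

There is $x\in M(H)$ with $H(x)\le H(p_j)$. By (5.1) it lies in some $B_{j'}$ with $j'\ge j$, and (5.2) gives $j'\le j$. So $Y_j\ne\emptyset$. This proves the assertion about $v(F)$.

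We turn to $M(F)$. Let $\Sigma$ be the union of the spheres of radius $\sqrt d$ with centers in $\mathbb Z^d$. It is closed and contains no segment, and each connected set disjoint from it has diameter at most $2\sqrt d$. Choose a smooth $\mathbb Z^d$-periodic function $\psi\le0$ with zero set $\Sigma$. By compactness there is $c>0$ such that every segment of length $1$ contains a point where $\psi\le-c$.

For $F\in\mathcal A_\infty$ put

$$G(x)=F(x)+\rho^s\psi(x/\rho)\,e.$$

Then $\|G-F\|_r=O(\rho^{s-r})$. Let $B$ be a ball chosen for $F$ as in (3.3), and let $x\in B\cap\rho\Sigma$. Since $d\ge n$, the map $DF(x)$ is onto or has a nontrivial kernel. So there is a unit vector $u$ with $DF(x)u\le0$. For some $t\in[0,1]$ we obtain

$$G(x+\rho tu)-G(x)\le(C\rho^2-c\rho^s)\,e,$$

with $C$ independent of $x$ and $\rho$.

For small $\rho$ it follows that $M(H)\cap\rho\Sigma=\emptyset$ for all $H$ near $G$. Hence, for each $k$, the components of $M(H)$ have diameter less than $1/k$ for all $H$ in an open dense set. This proves (a). $\square$

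*Proof of (b).* Take $\mathcal W=\mathcal W_2$ from Proposition 4.2, so small that $\bar g_{zt_1}>0$ for $|t|\le1/4$ and $|z|\le\rho$. Let $G\in\mathcal W$ be smooth. By Proposition 4.2(ii), we can apply Proposition 4.3 to $\bar g$, with the origin moved to $(t^*,z^*)$ and with $l=n-1$. We obtain an arbitrarily small perturbation of $G$ for which (4.5) and (4.6) hold, with the sets $\Omega_j$ lying in the range of Proposition 4.2(i).

These are strict inequalities on compact sets, so they remain true for the function $\bar g$ of every map $H$ close to the perturbed map. By Proposition 4.2(i) and (4.5), no point of $M(H)$ has $(t,z)\in\partial U_j$. By (4.6), some point of $M(H)$ has $(t,z)\in U_j$. Hence $M(H)$ has at least $k$ components. $\square$

*Proof of (c).* In part (b), different groups of minimizers may have adjacent images. We now separate the images by means of one more criterion.

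Write $G=(G',f)$, where $f$ is the last criterion. Represent the first $n-1$ criteria as in Section 4:

$$G'=ge+\iota(\tau),\qquad\tau=(t,\theta)\in\mathbb R^{n-3}\times\mathbb R.$$

Write $x=(t,\zeta)\in\mathbb R^{n-3}\times\mathbb R^2$. Define $F_0=(F_0',f_0)\in\mathcal A_\infty$ by $f_0=|x|^2$, $\tau_0=(t,|\zeta|^2)$ and

$$g_0=|x|^4+\chi(x)\big[t_1\zeta_1+t_2\zeta_2+t_3(\zeta_1^2-\zeta_2^2)+t_4\zeta_1\zeta_2\big].$$

Here $\chi$ is a cut-off function supported in $\{|x|\le1/2\}$ and equal to $1$ near $0$. We have $\max F_0'(x)\ge|x|^4$.

For $G$ in a small neighborhood $\mathcal W$ of $F_0$, we use the first $n-3$ components of $\tau$, together with $\zeta$, as global coordinates $(t,\zeta)$. In them $\theta-|\zeta|^2$ is small in the $C^2$ norm on $\mathbb R^d$. So each nonempty fiber of $\tau$ is a point or a closed convex curve. Fix a small box $Q$ about $0$ such that, for all $G\in\mathcal W$,

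$$|g_t|\le\tfrac12,\qquad|\theta_t|\le\tfrac12,\qquad(g+\theta)_{\zeta\zeta}\ge\mathrm{Id}\qquad\text{on }Q. \tag{5.3}$$

*Step 1. A persistent degeneracy.* Put $t_j=0$ for $j>4$, and consider the seven equations

$$\theta_\zeta=0,\qquad g_\zeta=0,\qquad g_{\zeta\zeta}=\nu\,\theta_{\zeta\zeta} \tag{5.4}$$

in the seven unknowns $\zeta_1,\zeta_2,t_1,\dots,t_4,\nu$. For $F_0$ the origin is a solution with invertible linearization. A $C^2$ small change of the map changes the equations by a uniformly small amount. By Brouwer's theorem, (5.4) has a solution $(x^*,\nu)$, $x^*=(t^*,\zeta^*)$, which is as close to the origin as we wish if $\mathcal W$ is small. In particular, we may assume that $|\nu|\le1$.

For $x\in Q$, relations (4.1), (5.3) and (5.4) give

$$\begin{aligned}
\max\big(G'(x)-G'(x^*)\big)&\ge(g+\theta)(x)-(g+\theta)(x^*)+2|t-t^*|\\
&\ge|t-t^*|+\tfrac12|\zeta-\zeta^*|^2.
\end{aligned}$$

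Outside $Q$ we have $\max G'(x)>\max G'(x^*)$, if $\mathcal W$ is small. Thus $x^*$ is the only point with $G'(x)\le G'(x^*)$.

*Step 2. A closed curve of minimizers.* Let $G\in\mathcal W$ be smooth. By (5.4), the function

$$E(\zeta)=(g-\nu\theta)(t^*,\zeta)-(g-\nu\theta)(x^*)$$

is $O(|\zeta-\zeta^*|^3)$. Subtract $\chi((x-x^*)/\delta)E(\zeta)$ from $g$. This perturbation has $C^r$ norm $O(\delta^{3-r})$ and preserves (5.4), so Step 1 still applies for small $\delta$. Now $g-\nu\theta$ is constant on $O\cap\{t=t^*\}$ for some open box $O\subset Q$ about $x^*$.

Let $\Gamma\subset O$ be the fiber of $\tau$ over $\hat\tau=(t^*,\theta(x^*)+\rho)$, where $\rho>0$ is small. On this smooth closed curve, $g$ and $G'$ have constant values $\hat g$ and $\hat y$. By Step 1 and (1.1), for small $\rho$ every point with $G'(x)\le\hat y$ lies in $O$. Comparing $x=(t,\zeta)\in O$ with $(t^*,\zeta)$ and using (5.3), we find that

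$$|g(x)-\hat g|\le2|\tau(x)-\hat\tau|,\qquad x\in O. \tag{5.5}$$

By (4.1), $G'(x)\le\hat y$ holds only on $\Gamma$.

Perturb $f$ slightly so that $f|_\Gamma$ has a unique and nondegenerate maximum point $x_0$. By the Morse lemma with parameters, there are smooth coordinates $(\tau,z)$ near $x_0$ in which

$$x_0=(\hat\tau,0),\qquad f=f_*(\tau)-z^2. \tag{5.6}$$

Add to $g$ a small positive multiple of $|x-x_0|^4$, multiplied by a cut-off function equal to $1$ on $\Gamma$. If necessary, add also a small multiple of $(\tau_1-\hat\tau_1)z$, cut off near $x_0$, to make $g_{z\tau}(x_0)\ne0$.

By (4.1) and (5.5), $x_0$ is now the only point with $G'(x)\le\hat y$, and $|g_\tau|<3$ on a small coordinate box $T\times I$ about $x_0$. On this box $g$ satisfies the assumptions of Proposition 4.3, with $l=n-2$ and the origin at $x_0$.

*Step 3. Separation of the values.* Apply Proposition 4.3 with small $\eta$, and add $h$ to $g$, using a fixed cut-off function supported in the chart and equal to $1$ on the box. Let $H=(H',f_H)$ be sufficiently close to the resulting map. Use for $H$ the chart formed by its own $\tau$ and the same function $z$. Inequalities (4.5) and (4.6) remain true. Put

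$$Y_j=v(H)\cap H(U_j).$$

These sets are relatively closed. They are disjoint because a value of $H$ determines $\tau$.

Let $p$ minimize the function $g$ of $H$ on $\{t^j\}\times I$, and take $x\in M(H)$ with $H(x)\le H(p)$. Then $H'(x)\le H'(t^j,0)$, and the right side is close to $\hat y$. By Step 2, $x$ lies in the box when $\eta$ is small. Lemma 4.1 and (4.6) give $x\in U_j$. Hence $Y_j\ne\emptyset$.

By (4.5) and (5.6), there is a neighborhood of $\partial U_j$, independent of $H$, in which each point $(\tau,z)$ is worse in every criterion than one of the points $(\tau,\pm\epsilon)$. This neighborhood misses $M(H)$.

Now let $x'$ be any point with $H(x')\in Y_j$. Then $x'\in M(H)$, its value of $\tau$ belongs to $\Omega_j$, and

$$f_H(x')\ge f_*(\tau)-\epsilon^2/4-o(1),$$

where $o(1)$ tends to zero as $H$ tends to the perturbed map. The fibers over $\Omega_j$ are close to $\Gamma$, and $x_0$ is the only maximum point of $f|_\Gamma$. So, for small $\eta$, the point $x'$ lies in the box, and (5.6) gives $|z(x')|\le\epsilon/2+o(1)$. By the preceding paragraph, $x'$ is an interior point of $U_j$.

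Since $H$ is a proper map, all values of $H$ near a point of $Y_j$ have their preimages in $U_j$. Thus $Y_j$ is relatively open in $v(H)$, and $v(H)$ has at least $k$ components. $\square$

## 6. Proof of Theorem 1.3

*Proof of (a).* Put $m=2\lfloor r/2\rfloor$. Then $2\le m\le n-1$ and $m\le r<m+2$. Take $\mathcal W=\mathcal W_m$ from Proposition 4.2.

Call a point $t$ with $|t|<\sigma$ a *vertex* of $G\in\mathcal W$ if the following conditions hold:

- $\bar g(t,\cdot)$ has exactly $n$ minimizers $z_1,\dots,z_n$ on $[-\rho,\rho]$;
- they are interior and nondegenerate;
- the vectors $\bar g_t(t,z_a)\in\mathbb R^{n-1}$ are affinely independent.

By Proposition 4.2(i), distinct vertices give distinct elements of $v_n(G)$. By the implicit function theorem, a vertex persists, and moves only slightly, under $C^2$ small perturbations. So the maps with at least $k$ vertices form an open set.

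To prove that this set is dense in $\mathcal W$, it suffices, by induction, to add one vertex to any finite collection of vertices of a smooth $G\in\mathcal W$ by an arbitrarily small smooth perturbation.

Take $(t^*,z^*)$ from Proposition 4.2(ii). The point $t^*$ is not a vertex, because $z^*$ is degenerate. Let $\chi$ be a cut-off function equal to $1$ near $0$, and subtract from $\bar g$ the function

$$\chi\Big(\frac{z-z^*}\epsilon\Big)\big(\bar g(t^*,z)-\bar g(t^*,z^*)\big).$$

Its $C^r$ norm is $O(\epsilon^{m+2-r})$. Now $\bar g(t^*,\cdot)$ attains its minimum on a whole interval about $z^*$. Choose distinct points $z_1,\dots,z_n$ inside this interval, and add to $\bar g$, on its domain,

$$\kappa\prod_{a=1}^n(z-z_a)^2+(t-t^*)\cdot q(z).$$

Here $\kappa>0$ is small, and $q$ is a small polynomial map chosen to make the vectors $\bar g_t(t^*,z_a)$ affinely independent.

Then $t^*$ is a vertex. If the perturbations are small enough, the given vertices persist and remain distinct from it. This proves (a). $\square$

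*Proof of (b).* We use Kergin interpolation [8, 14] in the following form. Let $B$ be a closed ball, $h\in C^{2n-1}(B)$ and $x_1,\dots,x_n\in B$. Then there is a polynomial of degree at most $2n-1$ with the same values and first derivatives as $h$ at these points, and with coefficients bounded by $C\|h\|_{C^{2n-1}(B)}$. The constant $C$ does not depend on the points. This tool is used to control colliding critical points in [4].

Every $x\in M(G)$ satisfies $\lambda DG(x)=0$ for some $\lambda\in\Delta$. So each element of $v_n(G)$ comes from a solution of

$$G(x_1)=\dots=G(x_n),\qquad\lambda_aDG(x_a)=0\quad(a=1,\dots,n), \tag{6.1}$$

where the points $x_a$ are distinct and $\lambda_a\cdot e=1$. This system has $nd+n(n-1)$ equations and the same number of unknowns.

Let $N\ge2n-1$. The values and first derivatives of an element of $\mathcal P$ can be prescribed freely at $n$ distinct points. Therefore the pairs consisting of $G\in\mathcal P$ and a solution of (6.1) form a smooth semialgebraic manifold of dimension $\dim\mathcal P$.

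Apply Sard's theorem and semialgebraic local triviality [1, Chapter 9] to its projection to $\mathcal P$. For $P$ in a dense subset of $\mathcal P$ we obtain two properties. First, the system (6.1) for $P$ has finitely many solutions, all nondegenerate. Second, as $P'\to P$ in $\mathcal P$, all solutions for $P'$ approach solutions for $P$.

Given $F_*\in\mathcal A_\infty$, choose $B$ as in (3.3), and construct $F_1$ by (3.5) with such a polynomial $P$. Let $G$ be close to $F_1$ in $\mathcal A_r$. Then $M(G)\subset B$.

Consider a solution of (6.1) for $G$ with all $x_a\in B$. Interpolating $G-P$ at these points, we see that it is also a solution for some $P'\in\mathcal P$ with $|P'-P|\le C\|G-F_1\|_r$. Hence it is close to one of the solutions for $P$. By nondegeneracy and the inverse function theorem, $G$ has at most one solution near each of them.

Thus $v_n(G)$ is finite for all $G$ in a neighborhood of $F_1$. Since $F_1$ can be taken arbitrarily close to $F_*$, this proves (b). $\square$
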